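# Composition attenuates heavy tails: exit times of normalized stochastic proximal approximation methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long normalized stochastic proximal methods with momentum remain near a local minimizer of a nested objective whose inner function is observed under heavy-tailed noise. The outer function is a separable Lipschitz loss, either smooth or convex, and the heavy-tailed part of the noise is independent across coordinates. Under moment assumptions alone we prove an Arrhenius bound: the exit time is at least exponential in the height of the barrier. The constant is sharp. For an average of $m$ losses with light-tailed remaining noise, it is proportional to $m$. Under power tails we find the exact exponent. It is the tail index times the length of the shortest way out, in a metric that counts how many coordinates must be corrupted simultaneously. With the longer memory used for variance reduction, the exit time is only polynomial, and its degree is governed by breakdown numbers.

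**Keywords:** Heavy-tailed Noise, Stochastic Composite Optimization, Normalization, Exit Time, Breakdown Point

## 1 Introduction

Our object is the composite problem

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(G(x))+r(x),\qquad G(x)=\mathbb E[g(x;\xi)]\in\mathbb R^m,\qquad f(u)=\sum_{i=1}^m f_i(u_i),\tag{P}$$

with $G$ smooth and $r$ convex. Two kinds of loss are treated together.

- Case I: $f$ is smooth, for example a pseudo-Huber loss.
- Case II: $f$ is convex and possibly nonsmooth, for example an $\ell_1$ loss.

Han, Wang, Xu and Zhang [10] introduced normalized stochastic proximal approximation (NSPA) methods for nested problems under heavy-tailed noise. They bounded the number of samples needed to reach an approximately stationary point. Such bounds do not say which stationary point is reached. This matters in their phase retrieval experiments, which start from a spectral initialization and benefit only while the iterates stay near it.

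Section 2.1 of [10] gives two reasons for concern. Outliers can throw the unnormalized method into another basin, and a quadratic outer function makes the gradient noise heavier than the inner noise. We therefore ask:

> How long do NSPA iterates stay in the well where they start, and does the nested structure shorten or lengthen that time?

For Lipschitz losses it can lengthen the time greatly. Informally, an outlier of size $M$ survives in a moving average with weight $\beta$ for about $\beta^{-1}\log M$ steps. If steps are capped at length $h$, the outlier acts over a distance $s\log M$, where $s=h/\beta$. A power tail in $M$ thus becomes an exponential tail in distance.

Nesting adds a second effect. A Lipschitz loss saturates, so an outlier in coordinate $i$ merely replaces $f_i$ by a linear function. The method keeps descending, on a slightly different objective. To make it climb, many coordinates may have to be corrupted at once.

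### 1.1 Related Work

The normalized proximal step is due to Zhang and Xiao [18], who also analyzed stochastic prox-linear methods [19]. Normalized momentum [3] attains optimal stationarity rates under heavy tails [12, 15], and the STORM estimator comes from [4]. These works concern stationarity rather than exit times.

For light-tailed noise, Freidlin–Wentzell theory [8] gives exit times that are exponential in the barrier height; see [1] for large deviations of stochastic gradient descent (SGD). For power tails of index $\alpha$, exit times are polynomial and depend on the width of the well [13, 16]. The closest results are those of Wang and Rhee [17]. For SGD with step size $\eta$ and steps truncated at a fixed length, they obtain the order $\eta^{-1-J(\alpha-1)}$, where $J$ is the number of truncated jumps needed to leave. We know of no earlier exit-time law for nested objectives.

Our results have a static ancestor in robust statistics. Jurečková [14] and He, Jurečková, Koenker and Portnoy [11] studied the tails of robust estimators, and the latter related them to the breakdown point [6]. We obtain a dynamic counterpart, in which a local breakdown number is integrated along a path.

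Two proof devices are borrowed. These are the Moreau envelope as a Lyapunov function [5] and the Hamilton–Jacobi view of exit problems [7].

### 1.2 Contributions

- **An Arrhenius bound under moment assumptions** (Theorem 1). Crossing a barrier of height $H$ takes time at least $\exp((\Lambda H-o(1))/s)$. When only the independent part of the noise is heavy-tailed, $\Lambda=p/\gamma$. Here $p$ is the moment order and $\gamma$ is the largest influence of one coordinate, which is $\mathcal O(1/m)$ for an average of $m$ losses.
- **The exact exponent** (Theorem 2). Under power tails and a nondegeneracy condition, $s\log\tau\to\alpha W$. Here $\tau$ is the exit time and $W$ is the distance to the boundary in a *breakdown metric*.
- **Long memory** (Theorem 3). For STORM with $s$ fixed, which is the scaling of NSPA-ST in [10], the exit time is polynomial. Its degree lies between bounds given by two breakdown numbers.

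Corollary 1 evaluates all three results in a location model and shows that the constant $\Lambda$ is sharp.

**Table 1.** Exit times under heavy-tailed noise. The effective sample size $N$ is defined in (4).

| Method | Noise | Exit time | Reference |
|---|---|---|---|
| SGD | index $\alpha$ | $\eta^{-\alpha}$ | [17] |
| SGD, truncated steps | index $\alpha$ | $\eta^{-1-J(\alpha-1)}$ | [17] |
| NSPA, $s\to0$ | moments only | $\ge\exp((\Lambda H-o(1))/s)$ | Thm 1 |
| NSPA, $s\to0$ | index $\alpha$ | $\exp((\alpha W+o(1))/s)$ | Thm 2 |
| NSPA with STORM, $s$ fixed | index $\alpha$ | between $\beta^{-1}N^{k_\mp(\alpha-1)+o(1)}$ | Thm 3 |

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean, and for matrices it is the Frobenius norm. The Jacobian $\nabla G(x)$ is $m\times n$, and $J_i$ is row $i$ of a matrix $J$. For $\sigma\in\{-1,0,1\}^m$, the number of nonzero entries is $|\sigma|$. The $\sigma$-field $\mathcal F_t$ is generated by the samples of the first $t$ iterations. Constants $C$ may depend on the problem and on tolerances fixed earlier, but not on $\beta$, $h$, the batch sizes or the time.

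### 1.4 Outline

Section 2 describes the setting. Section 3 treats bounded moments, Section 4 treats power tails, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Normalized methods with momentum

### 2.1 Preliminaries

**Assumption 1.** *The function $f$ is $\ell_f$-Lipschitz. The map $G$ is $\ell_G$-Lipschitz and has an $L_G$-Lipschitz Jacobian. The function $r:\mathbb R^n\to\mathbb R$ is convex and Lipschitz. In Case I, $\nabla f$ is $L_f$-Lipschitz and the limits $f_i^\pm=\lim_{v\to\pm\infty}f_i'(v)$ exist.*

In Case II, $f_i'$ denotes the right derivative, and the limits exist by convexity. Fix $L>0$ with $L\ge\ell_G^2L_f+\ell_fL_G$ in Case I and $L\ge\ell_fL_G$ in Case II. Then $\Psi$ is $L$-weakly convex. Let $\ell$ be a Lipschitz constant of $\Psi$, and fix $0<\mu\le1/(2L)$.

**Assumption 2.** *We have $g(x;\xi)=g_0(x;\omega)+\zeta$, where $\omega,\zeta_1,\dots,\zeta_m$ are independent. For some $p,q>1$:*

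*(a) $\mathbb E\zeta_i=0$ and $\mathbb E|\zeta_i|^p<\infty$.*

*(b) $g_0$ and $\nabla g_0$ are unbiased for $G$ and $\nabla G$, with $q$-th central moments bounded uniformly in $x$.*

*(c) If STORM is used, $x\mapsto g_0(x;\cdot)$ and $x\mapsto\nabla g_0(x;\cdot)$ are Lipschitz as maps into $L^q$.*

With $\zeta=0$ these are the moment conditions of [10]. The term $\zeta$ models independent noise on repeated measurements, or rewards sampled separately for each state in policy evaluation.

### 2.2 The algorithm

For a point $x$ and estimates $(u,J)$ of $(G(x),\nabla G(x))$, define a convex model and a tentative step by

$$M(z;x,u,J)=\sum_{i=1}^m\Delta_i(u_i,\langle J_i,z\rangle)+r(x+z),\qquad P(x,u,J)=\arg\min_z\Big\{M(z;x,u,J)+\frac{\|z\|^2}{2\mu}\Big\}.\tag{1}$$

Here $\Delta_i(v,y)=f_i'(v)y$ in Case I and $\Delta_i(v,y)=f_i(v+y)-f_i(v)$ in Case II. In both cases we set $\Delta_i(\pm\infty,y)=f_i^\pm y$.

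Let $\bar g_t$ be the mean of $g$ over a fresh batch, of size $B_1$ for $t=1$ and of size $B$ afterwards. Put $u_1=\bar g_1(x_1)$ and

$$u_t=(1-\beta)u_{t-1}+\beta\bar g_t(x_t)+\vartheta(1-\beta)\big(\bar g_t(x_t)-\bar g_t(x_{t-1})\big),\tag{2}$$

where $\vartheta=0$ gives Polyak momentum and $\vartheta=1$ gives STORM. The estimate $J_t$ is formed in the same way from $\nabla g$, using independent batches. The update is

$$x_{t+1}=x_t+\min\{1,h/\|\tilde P_t\|\}\,\tilde P_t,\qquad \tilde P_t=P(x_t,u_t,J_t).\tag{3}$$

In Case I these are NSPA-PM and NSPA-ST from [10], with $h=\mu\rho$ and a common momentum parameter. In Case II they are instances of Algorithm 1 of [10] that are not analyzed there.

The two relevant scales are the *memory length* and the *effective sample size*,

$$s=h/\beta,\qquad N=B/\beta.\tag{4}$$

For target accuracy $\epsilon$, Theorem 1 of [10] has $s=\Theta(\epsilon)$ for NSPA-PM. Its Theorem 3 has $s=\mu$ for NSPA-ST. In both, $N$ is polynomial in $1/\epsilon$.

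Throughout, $D$ is a compact set containing the deterministic starting point $x_1$, and

$$\tau=\min\{t:x_t\notin D\}.$$

### 2.3 Saturation patterns and estimation errors

A *pattern* $\sigma\in\{-1,0,1\}^m$ records which coordinates are corrupted and in which direction. Let $\Psi_\sigma$ be the objective obtained by replacing $f_i(v)$ with $f_i^\pm v$ whenever $\sigma_i=\pm1$.

Let $P_\sigma(x)=P(x,u,\nabla G(x))$, where $u_i=\pm\infty$ if $\sigma_i=\pm1$ and $u_i=G_i(x)$ otherwise. This is the exact step for $\Psi_\sigma$, and it vanishes precisely at the stationary points of $\Psi_\sigma$. Elsewhere, put $d_\sigma=P_\sigma/\|P_\sigma\|$. Note that $\Psi_0=\Psi$.

**Lemma 1.** *Under Assumption 1, $P$ is continuous on $\mathbb R^n\times[-\infty,\infty]^m\times\mathbb R^{m\times n}$, and $\|P(x,u,J)\|\le C(1+\|J\|)$. For $0<a\le\|P_\sigma(x)\|$,*

$$\Psi_\sigma(x+a\,d_\sigma(x))\le\Psi_\sigma(x)-a\|P_\sigma(x)\|/\mu+La^2/2.\tag{5}$$

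**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $s$ is bounded. There is a process $Y_t=(Z_t,U_t)$ with $Y_1=(\bar\zeta_1,\nu_1)$ and $Y_t=(1-\beta)Y_{t-1}+\beta(\bar\zeta_t,\nu_t)$ such that*

$$\big\|\big(u_t-G(x_t)-Z_t,\ J_t-\nabla G(x_t)\big)-U_t\big\|\le C(1-\vartheta)s.\tag{6}$$

*Here $\bar\zeta_t$ is the batch mean of $\zeta$. Given $\mathcal F_{t-1}$, the variables $\bar\zeta_{t,1},\dots,\bar\zeta_{t,m},\nu_t$ are independent and centered. The first $m$ have bounded $p$-th moments, and $\nu_t$ has a bounded $q$-th moment. With $p_0=\min\{p,q,2\}$,*

$$\mathbb E[\|Y_{t+j}\|\mid\mathcal F_t]\le(1-\beta)^j\|Y_t\|+C\beta^{1-1/p_0}.\tag{7}$$

## 3 The case of bounded moments

The largest influence of a single coordinate is

$$\gamma=\max_i\Big\{(\sup f_i'-\inf f_i')\,\max_{x\in D}\|\nabla G_i(x)\|\Big\}.$$

This is an analogue of Hampel's gross-error sensitivity [9].

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $a\in\mathbb R$ and $H>0$ satisfy $\Psi(x_1)\le a$ and $\Psi\ge a+H$ on $\partial D$. Suppose no stationary point of $\Psi$ in $D$ has its value in $(a,a+H)$. Put*

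$$\Lambda=\min\{p/\gamma,\ q/\ell\}.$$

*For every $\delta>0$ there are $C,\beta_0,s_0>0$ such that, for $\beta\le\beta_0$, $s\le s_0$, all batch sizes and all $T\ge1$,*

$$\mathbb P(\tau\le T)\le CT\exp\Big(-\frac{\Lambda H-\delta}{s}\Big).$$

**Remark 1.** Under the moment conditions of [10] alone, the theorem applies with $\Lambda=q/\ell$. Now let $f_i=\phi/m$ with $\phi$ 1-Lipschitz, and let $\|\nabla G_i\|\le\bar\ell$ on $D$. If Assumption 2 holds for every $q$, we may take

$$\Lambda\ge pm/(2\bar\ell).$$

Averaging $m$ independent heavy-tailed variables does not change their tail index. Passing their running means through a Lipschitz loss before averaging multiplies the exit exponent by a factor of order $m$.

## 4 The case of power tails

**Assumption 3.** *There is $\alpha>1$ such that $\mathbb P(\pm\zeta_i>v)=v^{-\alpha+o(1)}$ as $v\to\infty$, for every $i$ and both signs. Assumption 2 holds for every $p\in(1,\alpha)$ and every $q>1$.*

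Symmetric $\alpha$-stable variables with $1<\alpha<2$ have such tails.

### 4.1 Short memory

For $x\in D$ and $w\in\mathbb R^n$, define the *breakdown metric*

$$F(x,w)=\min\Big\{\sum_\sigma|\sigma|\,a_\sigma\ :\ \sum_\sigma a_\sigma d_\sigma(x)=w,\ a_\sigma\ge0\Big\},\tag{8}$$

where the sums run over patterns with $P_\sigma(x)\ne0$. Ordinary descent is free, while following a pattern with $k$ corrupted coordinates costs $k$ per unit length. The distance to the boundary is

$$V(x)=\inf\Big\{\int F(\pi,\dot\pi)\ :\ \pi\text{ is a polygonal path in }D\text{ from }x\text{ to }\partial D\Big\}.$$

We set $V=0$ outside $D$.

**Assumption 4.**

*(a) $\Psi$ has exactly one stationary point $x^*$ in $D$.*

*(b) Each $\Psi_\sigma$ has finitely many stationary points in $D$.*

*(c) At every $x\in D$, the vectors $P_\sigma(x)$ positively span $\mathbb R^n$.*

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold and $V(x_1)>0$. Put $W=V(x^*)$. If $\beta\to0$ and $s\log N\to0$, then*

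$$s\log\tau\to\alpha W\ \text{ in probability},\qquad s\log\mathbb E\tau\to\alpha W.$$

*If also $hT\to\infty$ and $s\log T\to0$, then $s\log\mathbb P(\tau\le T)\to-\alpha V(x_1)$.*

By Lemma 6, $V(x_1)>0$ whenever $\Psi(x_1)<\min_{\partial D}\Psi$.

**Remark 2.** The scaling of NSPA-PM in Theorem 1 of [10] is $h=\Theta(\epsilon^c)$, $\beta=\Theta(\epsilon^{c-1})$ and $T=\Theta(\epsilon^{-c-1})$. It meets the parameter conditions of Theorem 2 for every admissible $c>1$. Such a run leaves the well with probability $\exp(-\Theta(1/\epsilon))$. The limit $\alpha V(x_1)$ does not depend on the scale of the noise or on how batch size is traded against momentum.

**Remark 3.** Assumption 4 holds almost surely in pseudo-Huber regression. Take $G(x)=Ax-b$ and $r=0$, let the $m\ge n$ rows of $A$ be independent with densities, and let $D$ contain the minimizer.

If $\sigma$ has at least $n$ zeros, then $\Psi_\sigma$ is strictly convex. Otherwise, a stationary point would force $A^\top\sigma$ into the span of fewer than $n$ other rows, which has probability zero. Finally, the vectors $A^\top\sigma$ with $\sigma\in\{\pm1\}^m$ positively span $\mathbb R^n$, because $A$ has rank $n$.

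### 4.2 Long memory

Let $D$ be a closed ball with center $x^\circ$. We use two breakdown numbers.

- $k_-$ is the least $k$ such that $\langle P(x,u,\nabla G(x)),x-x^\circ\rangle\ge0$ for some $x\in\partial D$ and some $u\in[-\infty,\infty]^m$ differing from $G(x)$ in $k$ coordinates.
- $k_+$ is the least $|\sigma|$ such that $\Psi_\sigma$ has no stationary point in $D$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold with $\alpha\le2$, and that $k_-\ge1$ and $k_+<\infty$. Use STORM with fixed $s>0$ and $B_1\ge N$. For every $\delta>0$, as $\beta\to0$,*

$$\mathbb P\Big(N^{k_-(\alpha-1)-\delta}\le\beta\tau\le N^{k_+(\alpha-1)+\delta}\Big)\to1.$$

Thus the long memory that gives NSPA-ST its better sample complexity also reduces its exit time from exponential to polynomial in $1/\epsilon$.

### 4.3 A location model

**Corollary 1.** *Let $n=1$, $m$ be odd, $g_i(x;\xi)=x+\zeta_i$, $f_i=\phi/m$, $r=0$, $D=[-R,R]$ and $x_1=0$. Let $\phi(v)=\sqrt{1+v^2}-1$ in Case I and $\phi(v)=|v|$ in Case II. Under Assumption 3, Theorem 2 applies with*

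$$W=\int_0^R\Big(1+\Big\lfloor\frac{m\phi'(x)}{1+\phi'(x)}\Big\rfloor\Big)dx.$$

*In terms of the barrier height $H=\phi(R)$,*

$$\max\{R,\,mH/2\}\le W\le R+mH.$$

*For $\phi=|\cdot|$, we have $W=(m+1)R/2$ and $k_-=k_+=(m+1)/2$.*

Up to a constant factor, $W$ is the width plus $m$ times the depth. It interpolates between the dependence on width familiar from heavy tails and the dependence on depth familiar from light tails.

**Remark 4 (sharpness of Theorem 1).** For $\phi=|\cdot|$ we have $\gamma=2/m$, $\ell=1$ and $H=R$. Theorem 1 gives the exponent $pmR/2$ for every $p<\alpha$, while the true exponent is $\alpha(m+1)R/2$.

If all coordinates instead share one shock, that shock belongs to $g_0$ and the iterates are those of the model with $m=1$. Theorem 1 then gives $qR$ for every $q<\alpha$, while the true exponent is $\alpha R$. Hence neither term of $\Lambda$ can be multiplied by an absolute constant larger than one, and the factor $m$ requires independence.

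## 5 Conclusions and discussions

For separable Lipschitz losses, nesting protects normalized momentum methods against independent outliers. The exit exponent counts, along the cheapest way out, how many measurements must fail together.

The thresholds in Theorem 1 are not explicit, and all limits are taken with $m$ fixed. The exact law assumes light-tailed Jacobian noise. The numbers $k_-$ and $k_+$ need not agree in higher dimensions, and the exact degree in Theorem 3 is then open. So is the intermediate regime in which $s\log N$ is of order one.

## A Technical Lemmas

We use two standard inequalities for martingale differences $X_j$ in a Euclidean space:

- For $1<b\le2$, $\mathbb E\|\sum X_j\|^b\le2\sum\mathbb E\|X_j\|^b$ (von Bahr–Esseen; see [12, Lemma 10]).
- For $b\ge2$, $\|\sum X_j\|_{L^b}^2\le C\sum\|X_j\|_{L^b}^2$ (Burkholder [2], with Minkowski's inequality).

### A.1 Proof of Lemma 1

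Each $\Delta_i$ is continuous on $[-\infty,\infty]\times\mathbb R$. In Case II this follows from $\Delta_i(v,y)=\int_0^yf_i'(v+y')\,dy'$. Thus $M$ is jointly continuous. It is also convex and $C(1+\|J\|)$-Lipschitz in $z$.

The optimality condition $-P/\mu\in\partial M(P)$ gives the bound on $\|P\|$. Continuity follows from this bound and the uniqueness of the minimizer.

Let $M$ now be the model that defines $P_\sigma(x)$. Taylor's formula gives

$$|\Psi_\sigma(x+z)-\Psi_\sigma(x)-M(z)+M(0)|\le L\|z\|^2/2.\tag{9}$$

Optimality gives $M(P_\sigma)-M(0)\le-\|P_\sigma\|^2/\mu$. Convexity of $M$ and (9) then yield (5). □

### A.2 Proof of Lemma 2

Let $\bar e_t(x)$ be the batch mean of $g_0(x;\omega)-G(x)$. By (2), the error $E_t=u_t-G(x_t)$ satisfies

$$\begin{aligned}E_t={}&(1-\beta)E_{t-1}+\beta\bar\zeta_t+\beta\Big[\bar e_t(x_t)+\vartheta\frac{1-\beta}{\beta}\big(\bar e_t(x_t)-\bar e_t(x_{t-1})\big)\Big]\\&+(1-\vartheta)(1-\beta)\big(G(x_{t-1})-G(x_t)\big).\end{aligned}$$

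The Jacobian error satisfies the same recursion without $\bar\zeta_t$. Let $\nu_t$ be the pair of bracketed terms, with the difference term omitted when $t=1$.

Since $\|x_t-x_{t-1}\|\le\beta s$, the variable $\nu_t$ is a mean of conditionally independent centered terms of $L^q$ norm at most $C(1+s)$. This remains true if we also condition on all samples of $\zeta$, past and future.

The last term of the recursion accumulates to at most $C(1-\vartheta)h/\beta$, which proves (6). Unrolling the recursion for $Y_t$ and applying the von Bahr–Esseen inequality gives (7). □

### A.3 Steps under a fixed pattern

Given $0<\eta<1<K$, call a time $t$ *of type $\sigma$* if

- $\|U_t\|<\eta$,
- $|Z_{t,i}|<\eta$ whenever $\sigma_i=0$, and
- $\sigma_iZ_{t,i}>K$ whenever $\sigma_i\neq0$.

**Lemma 3.** *Let $P_\sigma$ have no zero on a compact set $\mathcal K$, and let $\delta>0$. If $\eta$, $1/K$, $h$ and $(1-\vartheta)s$ are small enough, then at every time of type $\sigma$ with $x_t\in\mathcal K$,*

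$$\|x_{t+1}-x_t-h\,d_\sigma(x_t)\|\le\delta h,\qquad\Psi_\sigma(x_{t+1})\le\Psi_\sigma(x_t)-\frac{h\|P_\sigma(x_t)\|}{2\mu}.$$

*Proof.* By (6) and the uniform continuity of $P$ on compact sets, $\tilde P_t$ is arbitrarily close to $P_\sigma(x_t)$. The norm of the latter is bounded below on $\mathcal K$. Hence the step has length $h$ and a direction arbitrarily close to $d_\sigma(x_t)$. The second claim follows from (5) and the Lipschitz continuity of $\Psi_\sigma$. □

### A.4 A confinement lemma

For $A\ge b>1$, define

$$c_{b,A}(z)=\begin{cases}0,&\|z\|<\eta,\\ A,&\eta\le\|z\|\le K,\\ b,&\|z\|>K.\end{cases}$$

**Lemma 4.** *There is a function $Q$ with $1\le Q(z)\le C(1+\|z\|)^b$ such that, for $\beta\le1/2$ and every centered $\nu$ with bounded $b$-th moment,*

$$\mathbb E\,Q((1-\beta)z+\beta\nu)\le Q(z)\exp\big(-\beta c_{b,A}(z)+C\beta^{\min\{b,2\}}\big).$$

*Proof.* Choose a smooth function $k\ge0$ that vanishes on $[0,\eta/4]$, equals $A$ on $[\eta/2,K]$, is at least $b$ on $[K,2K]$, and equals $b$ on $[2K,\infty)$. Put

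$$Q(z)=\exp\int_0^{\|z\|}k(v)\,\frac{dv}v.$$

Then $Q((1-\beta)z)\le e^{-\beta c_{b,A}(z)}Q(z)$.

The function $Q$ is smooth, and for large $z$ it is a multiple of $\|z\|^b$. Hence it is comparable to $(1+\|z\|)^b$, and $\|\nabla Q\|+\|\nabla^2Q\|\le CQ$. Using Taylor's formula when $\|v\|\le1$ and these growth bounds when $\|v\|>1$, we get

$$Q(y+v)\le Q(y)+\langle\nabla Q(y),v\rangle+CQ(y)\big(\|v\|^{\min\{b,2\}}+\|v\|^b\big).$$

Set $y=(1-\beta)z$ and $v=\beta\nu$, and take expectations. □

Define the *price* of time $t$ by

$$c_t=\sum_{i=1}^mc_{p,A}(Z_{t,i})+c_{q,q}(U_t).$$

**Lemma 5.** *Fix $\eta$, $K$, $A\ge p$, $c_0>0$, a number $\underline\varphi$ and a Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$. Suppose that, for all small $\beta$ and $s$,*

$$\varphi(x_{t+1})-\varphi(x_t)\le h(c_t-c_0)\quad\text{whenever }x_t\in D\text{ and }\varphi(x_t)>\underline\varphi.\tag{10}$$

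*Put $\overline\varphi=\min_{\partial D}\varphi$. Then, for all small $\beta$ and $s$,*

$$\mathbb P(\tau\le T)\le Ce^{-\overline\varphi/s}\big(e^{\varphi(x_1)/s}+Te^{\underline\varphi/s}\big).$$

*Proof.* Apply Lemma 4 to each $Z_{t,i}$ with parameters $(p,A)$ and to $U_t$ with parameters $(q,q)$. Let $Q_t$ be the product of the $m+1$ resulting functions. Conditional independence gives

$$\mathbb E[Q_{t+1}\mid\mathcal F_t]\le Q_t\exp(-\beta c_t+C\beta^{p_0}).$$

Either $c_t\ge1$, or $c_t=0$ and $Q_t\le C$. For small $\beta$ it follows that $\mathbb EQ_{t+1}\le e^{-\beta/2}\mathbb EQ_t+C\beta$. Since $\mathbb EQ_1\le C$, we obtain $\sup_t\mathbb EQ_t\le C$.

Put $X_t=e^{\varphi(x_t)/s}Q_t$. Recall that $x_{t+1}$ is $\mathcal F_t$-measurable and that $h/s=\beta$. On $\{\tau>t,\ \varphi(x_t)>\underline\varphi\}$, inequality (10) gives

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t\,e^{-\beta c_0+C\beta^{p_0}}\le X_t.$$

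On $\{\varphi(x_t)\le\underline\varphi\}$ we have $X_{t+1}\le Ce^{\underline\varphi/s}Q_{t+1}$. Summing the increments yields

$$\mathbb EX_{T\wedge\tau}\le Ce^{\varphi(x_1)/s}+CTe^{\underline\varphi/s}.$$

Finally, $x_\tau$ lies within distance $h$ of $\partial D$, so $X_\tau\ge e^{\overline\varphi/s}/C$. Markov's inequality completes the proof. □

## B Proofs in Section 3

### B.1 Proof of Theorem 1

We work with a small $\delta>0$ and rescale it at the end. Replace $D$ by $\{x\in D:\Psi(x)\le a+H-\delta\}$. This can only decrease $\tau$, and $\Psi=a+H-\delta$ on the new boundary.

For $\lambda<1/L$, let $\Psi^\lambda(x)=\min_y\{\Psi(y)+\|y-x\|^2/(2\lambda)\}$ be the Moreau envelope. We use the following standard facts (see [5]):

- $\Psi^\lambda$ is $\ell$-Lipschitz and has a Lipschitz gradient.
- $\Psi-\lambda\ell^2/2\le\Psi^\lambda\le\Psi$.
- The gradient $w=\nabla\Psi^\lambda(x)$ lies in $\partial\Psi(x-\lambda w)$, and it vanishes only if $x$ is stationary.

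Choose $\lambda$ with $\lambda\ell^2/2\le\delta$ and $3L\lambda/2\le\delta$. By compactness, $\|\nabla\Psi^\lambda\|\ge w_0>0$ on $\{x\in D:\Psi(x)\ge a+\delta\}$.

We verify (10) with $A=p$, $K=2$ and

$$\varphi=\Lambda'(\Psi^\lambda-a),\qquad\Lambda'=(1-3\delta)\Lambda,\qquad\underline\varphi=\Lambda'\delta.$$

Let $x=x_t\in D$ satisfy $\varphi(x)>\underline\varphi$. Then $w=\nabla\Psi^\lambda(x)$ has $\|w\|\ge w_0$.

If $\|U_t\|\ge\eta$, then $c_t\ge q$, while $\varphi$ increases by at most $(1-3\delta)qh$. So (10) holds in this case.

Assume now that $\|U_t\|<\eta$. Let $k$ be the number of indices with $|Z_{t,i}|\ge\eta$, so that $c_t=pk$. Write $P=\tilde P_t$ and $z=-\lambda w$. Both are bounded, whatever the value of $Z_t$. Let $M$ and $\tilde M$ be the exact and the estimated model at $x$.

By (6), correcting $J_t$ and the other $m-k$ coordinates of $u_t$ changes $\tilde M$ by $\mathcal O(\eta+s)$ on bounded sets. Each of the remaining $k$ coordinates contributes a $\gamma$-Lipschitz function to the difference of the models. Together with $-P/\mu\in\partial\tilde M(P)$, this gives

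$$M(P)-M(z)\le\frac{\langle P,z-P\rangle}\mu+\gamma k\|P-z\|+C(\eta+s).$$

Weak convexity and (9) give

$$\langle w,P-z\rangle\le\Psi(x+P)-\Psi(x+z)+\frac L2\|P-z\|^2\le M(P)-M(z)+\frac{3L}2\big(\|P\|^2+\|z\|^2\big).$$

Take $\eta$ and $s$ so small that $C(\eta+s)\le\delta\lambda w_0^2$. Combining the two displays and using $1/\mu\ge3L/2$, we obtain

$$(1+\lambda/\mu)\langle w,P\rangle\le\gamma k\|P\|+\lambda\|w\|\big(\gamma k-(1-2\delta)\|w\|\big).\tag{11}$$

*Suppose $k\ge1$.* If $(1-2\delta)\|w\|\ge\gamma k$, then (11) gives $\langle w,P\rangle\le\gamma k\|P\|$. Otherwise, Cauchy–Schwarz gives $\langle w,P\rangle\le\gamma k\|P\|/(1-2\delta)$. In both cases,

$$\varphi(x_{t+1})-\varphi(x_t)\le\frac{1-3\delta}{1-2\delta}\,pkh+Ch^2.$$

This implies (10) for small $h$.

*Suppose $k=0$.* Then (11) bounds $\langle w,P\rangle$ above by a negative constant. The multiplier in (3) is at least $h/C$, so $\varphi$ decreases by a constant multiple of $h$. Again (10) holds.

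Finally, $\varphi(x_1)\le0$ and $\overline\varphi\ge\Lambda'(H-2\delta)$. Lemma 5 gives $\mathbb P(\tau\le T)\le CTe^{-\Lambda'(H-3\delta)/s}$. □

## C Proofs in Section 4

In Sections C.1–C.3 the hypotheses of Theorem 2 are in force. "Eventually" refers to the limit $\beta\to0$, $s\log N\to0$. This limit forces $s\to0$ and $s\log(1/h)\to0$.

### C.1 The breakdown metric

**Lemma 6.** *There is a constant $C_F$ such that:*

*(a) $F(x,w)\le C_F\|w\|$, and $F(\cdot,w)$ is upper semicontinuous on $D$.*

*(b) $V$ is Lipschitz on $\mathbb R^n$, and $-\langle\nabla V,d_\sigma\rangle\le|\sigma|$ wherever $\nabla V$ and $d_\sigma$ exist.*

*(c) $\max_DV=W$, and $\gamma V(x)\ge\min_{\partial D}\Psi-\Psi(x)$ for $x\in D$.*

*Proof.* (a) The function $\max_\sigma\langle P_\sigma(x),e\rangle$ is continuous and positive for $x\in D$ and $\|e\|=1$. The vectors $P_\sigma$ are bounded. Hence the convex hull of the directions $d_\sigma(x)$ contains a ball about the origin whose radius does not depend on $x$. This gives the bound.

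If $(a_\sigma)$ attains $F(y,w)$ and $x\in D$ is close to $y$, subadditivity gives

$$F(x,w)\le F(y,w)+C_F\sum_\sigma a_\sigma\|d_\sigma(x)-d_\sigma(y)\|.$$

This proves upper semicontinuity.

(b) Follow the segment from $x\in D$ to $y$, stopping if it meets $\partial D$. This shows $V(x)\le V(y)+C_F\|x-y\|$. For $x$ in the interior of $D$, part (a) gives

$$V(x)\le V(x+a\,d_\sigma(x))+a|\sigma|+o(a)\qquad(a\downarrow0).\tag{12}$$

At all other points $V$ attains its minimum value $0$, so its gradient vanishes if it exists.

(c) Suppose $\max_DV>W$. For small $\lambda>0$, a maximizer of $V-\lambda\Psi$ on $D$ is an interior point different from $x^*$. By (5) and (12) with $\sigma=0$, a short move along $d_0$ increases $V-\lambda\Psi$. This is a contradiction.

For the last claim, (5) and the definition of $\gamma$ give

$$\Psi'(x;d_\sigma)\le\Psi_\sigma'(x;d_\sigma)+\gamma|\sigma|\le\gamma|\sigma|.$$

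The directional derivative $\Psi'(x;\cdot)$ is sublinear, so $\Psi'(x;w)\le\gamma F(x,w)$. Integrate along a path to $\partial D$. □

### C.2 Steering by outliers

The *state* at time $t$ is the $\mathcal F_t$-measurable pair $(x_{t+1},Y_t)$. Call it *quiet* if $\|Y_t\|\le1$. The probabilities below are conditional on $\mathcal F_t$. The bounds are uniform in $t$ and in the history, so they also hold at stopping times.

**Lemma 7.** *Let $P_\sigma(y)\ne0$ and $\delta\in(0,1)$. There is $\varrho>0$ such that, for each $a\in(0,\varrho]$, the following holds eventually. Start from a quiet state at a point $x$ with $\|x-y\|\le\varrho$. With probability at least $\frac12e^{-\alpha|\sigma|a/s}$, the state after $T_0=\lceil a/h\rceil$ steps is quiet and its point lies within $\delta a$ of $x+a\,d_\sigma(y)$.*

*Proof.* Put $\delta'=\delta/13$. Choose $\varrho$ so that $d_\sigma$ is defined and within $\delta'$ of $d_\sigma(y)$ on the closed ball of radius $3\varrho$ about $y$. The next $T_0$ iterates stay in this ball.

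Let $\zeta$ be the additive noise in the first value sample of iteration $t+1$. Consider the event that, for every $i$ with $\sigma_i\ne0$,

$$Ne^{(1-2\delta')a/s}<\sigma_i\zeta_i\le Ne^{(1-\delta')a/s}.$$

Since $s\log N\to0$, Assumption 3 shows that this event eventually has probability at least $e^{-\alpha|\sigma|a/s}$. Condition on values of these $\zeta_i$ in the stated range.

Their contribution to $Z_{t+j,i}$ is $(1-\beta)^{j-1}\zeta_i/N$. For $j\le(1-3\delta')a/h$, its magnitude is at least $e^{(\delta'-\beta)a/s}$, which tends to infinity. For $j=T_0$, it tends to zero.

Let $Y'$ be $Y$ with these contributions removed. The proof of (7) applies to $Y'$ under the conditioning, so

$$\mathbb E\|Y'_{t+j}\|\le(1-\beta)^j+o(1).$$

Take $\eta$ and $K$ from Lemma 3 with tolerance $\delta'$. Since $\beta T_0\to\infty$, Markov's inequality shows that eventually, with probability at least $1/2$, both of the following hold:

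- $\|Y'_{t+T_0}\|\le1/2$;
- $\|Y'_{t+j}\|<\eta$ for all but $\delta'T_0$ indices $j\le T_0$.

On this event the final state is quiet, and all but $5\delta'T_0$ of the times are of type $\sigma$. A step of type $\sigma$ differs from $h\,d_\sigma(y)$ by at most $2\delta'h$. Any other step differs from it by at most $2h$. The total error is at most $12\delta'hT_0+h\le\delta a$. □

**Lemma 8.** *For $x_0\in D$ and $\delta>0$, there are $l>0$ and a neighborhood of $x_0$ such that the following holds eventually. From any quiet state in this neighborhood, the iterates visit the complement of $D$ within $\lceil l/h\rceil$ steps with probability at least $e^{-\alpha(V(x_0)+\delta)/s}$.*

*Proof.* Take a polygonal path from $x_0$ to $\partial D$ of cost at most $V(x_0)+\delta/4$. Append a segment of length at most $\delta/(4C_F)$ that ends outside $D$.

For each original segment, with unit direction $w$, put

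$$\bar F(x)=\max_{y\in D}\{F(y,w)-\kappa\|x-y\|\}.$$

This function is Lipschitz. By Lemma 6(a), it decreases on $D$ to $F(\cdot,w)$ as $\kappa\to\infty$. For the appended segment, put $\bar F=C_F$. Fix $\kappa$ so large that the integral of these majorants along the path is at most $V(x_0)+3\delta/4$.

Fix a segment and $\delta'>0$. For $y\in D$, let $(a_\sigma)$ attain $F(y,w)$. Apply Lemma 7 successively to the patterns with $a_\sigma>0$, with lengths $aa_\sigma$. For small $a$ and a quiet state at $x$ near $y$, this produces a *move* that ends in a quiet state within $\delta'a$ of $x+aw$. The move takes $\mathcal O(1/h)$ steps. Since $F(y,w)\le\bar F(y)\le\bar F(x)+\delta'$, it has probability at least

$$2^{-3^m}\exp\big(-\alpha a(\bar F(x)+\delta')/s\big).$$

Finitely many such neighborhoods cover $D$. So, for each sufficiently small $a$, a move is eventually available from every $x\in D$.

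Cut the path into finitely many short pieces. Perform the corresponding moves in order, stopping if $D$ is left. The actual point differs from the nominal one by at most $\|x-x_0\|$ plus $\delta'$ times the length of the path, where $x$ is the starting point.

Choose the neighborhood of $x_0$, then $\delta'$, then the pieces small enough. The final point then lies outside the closed set $D$, and the sum of the terms $a(\bar F+\delta')$ is at most $V(x_0)+7\delta/8$. The number of moves is fixed, so the constant factors are eventually absorbed in the exponent. □

### C.3 Proof of Theorem 2

**Step 1: upper bound on the exit time.** Fix $\delta>0$ and put $\pi_0=e^{-\alpha(W+\delta)/s}$. By Lemmas 6(c) and 8 and compactness, there is $T_0=\lceil l/h\rceil$ such that exit within $T_0$ steps has probability at least $\pi_0$ from every quiet state in $D$.

Let $t_j=1+jT_0$ and $A_j=\{\tau>t_j+1\}\in\mathcal F_{t_j}$. Define

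$$S=\sum_{j=0}^{j_0}\mathbb P(A_j),\qquad S'=\sum_{j=0}^{j_0}\mathbb E\big[\|Y_{t_j}\|\mathbf 1_{A_j}\big].$$

Eventually, (7) gives $\mathbb E[\|Y_{t_{j+1}}\|\mid\mathcal F_{t_j}]\le\|Y_{t_j}\|/2+1/4$. Hence $S'\le2\mathbb E\|Y_1\|+S/2$. Also,

$$\pi_0\,\mathbb P(A_j,\ \|Y_{t_j}\|\le1)\le\mathbb P(A_j)-\mathbb P(A_{j+1}).$$

Therefore $S\le1/\pi_0+S'$, and so $S\le2/\pi_0+C$ for every $j_0$. It follows that

$$\mathbb E\tau\le2+T_0(2/\pi_0+C).$$

Thus $\limsup s\log\mathbb E\tau\le\alpha W$. Markov's inequality gives the same upper bound in probability.

By (7), the state after $\mathcal O(1/\beta)$ initial steps is quiet with probability at least $1/2$. Its point lies within $\mathcal O(s)$ of $x_1$. If $hT\to\infty$, Lemma 8 therefore gives

$$\liminf s\log\mathbb P(\tau\le T)\ge-\alpha V(x_1).$$

**Step 2: a smooth test function.** Fix $1<p_1<p<\alpha$ and $\delta\in(0,W)$. Put

$$\theta=\min\{\|P_0(x)\|/\mu\ :\ x\in D,\ V(x)\le W-\delta\}>0.$$

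Choose $\lambda>0$ with $\lambda\max_D|\Psi-\Psi(x^*)|\le\delta$ and $p_1\lambda\ell\le(p-p_1)/4$. Set

$$\delta'=\min\Big\{\frac{\lambda\theta}8,\ \frac{p-p_1}{8p_1}\Big\}.$$

Let $\mathcal S$ be the finite set of points of $D$ at which some $P_\sigma$ vanishes. Choose $\chi\in C^1(\mathbb R)$ with $0\le\chi'\le1$ and $|\chi(v)-v|\le\delta$ that is constant near $W-V(y)$ for each $y\in\mathcal S$.

The function $\chi(W-V)$ is constant near each point of $\mathcal S$. By Lemma 6(b), its derivative along $d_\sigma$ is at most $|\sigma|$ almost everywhere that $d_\sigma$ is defined. Fix an open set $O\supset\mathcal S$ such that this function is locally constant near the closure of $O$. All the fields $d_\sigma$ are uniformly continuous near the compact set $D\setminus O$.

Mollifying at a small enough scale therefore gives a smooth Lipschitz function $\varphi_1$ with

$$|\varphi_1-(W-V)|\le2\delta,\qquad\nabla\varphi_1=0\ \text{ on }O,\qquad\langle\nabla\varphi_1,d_\sigma\rangle\le|\sigma|+\delta'\ \text{ on }D\setminus O.$$

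Define

$$\varphi=p_1\big(\varphi_1+\lambda(\Psi-\Psi(x^*))\big),\qquad\underline\varphi=4p_1\delta.$$

On $D$ we have $|\varphi-p_1(W-V)|\le3p_1\delta$. In particular, $x\in D$ and $\varphi(x)>\underline\varphi$ imply $V(x)<W-\delta$.

**Step 3: verification of (10).** Take $A=q\ge\max\{p,\operatorname{Lip}(\varphi)+1\}$, which Assumption 3 allows. If $\|U_t\|\ge\eta$, or if some $|Z_{t,i}|$ lies in $[\eta,K]$, then $c_t\ge\operatorname{Lip}(\varphi)+1$ and (10) holds.

Every other time is of some type $\sigma$ and has $c_t=p|\sigma|$. Choose $\eta$ and $K$ by Lemma 3, for all patterns on $D\setminus O$ and for $\sigma=0$ on $\{x\in D:V(x)\le W-\delta\}$. For small $h$ and $s$,

$$\varphi_1(x_{t+1})-\varphi_1(x_t)\le h(|\sigma|+2\delta').$$

This also holds for $x_t\in O$, where the increment is $\mathcal O(h^2)$. There are now two cases.

- If $\sigma\ne0$, then $\varphi$ increases by at most $p_1h(|\sigma|+2\delta'+\lambda\ell)\le h\big(p|\sigma|-(p-p_1)/2\big)$.
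- If $\sigma=0$, then $\Psi$ decreases by at least $h\theta/2$. So $\varphi$ changes by at most $p_1h(2\delta'-\lambda\theta/2)\le-hp_1\lambda\theta/4$.

This proves (10). Lemma 5 now gives

$$\mathbb P(\tau\le T)\le Ce^{-p_1(V(x_1)-6\delta)/s}+CTe^{-p_1(W-7\delta)/s}.$$

Here $p_1<\alpha$ and $\delta>0$ are arbitrary, and $0<V(x_1)\le W$. Taking $T$ of order $e^{b/s}$ with $b<\alpha W$ shows that $\mathbb P(s\log\tau\le b)\to0$. This gives the lower bounds for $\tau$ and $\mathbb E\tau$.

If $s\log T\to0$, the same display gives $\limsup s\log\mathbb P(\tau\le T)\le-\alpha V(x_1)$. Together with Step 1, this proves the theorem. □

### C.4 Proof of Theorem 3

For STORM the right side of (6) is zero. Fix $p\in(1,\alpha)$ and $q\ge2$.

Since $B_1\ge N$, the variable $Y_t$ is a weighted sum of single-sample martingale differences. The weights are at most $1/N$ and sum to one. The moment inequalities of Appendix A give

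$$\mathbb E|Z_{t,i}|^p\le CN^{1-p},\qquad\mathbb E\|U_t\|^q\le CN^{-q/2}.$$

The process $(1-\beta)^{-t}Y_t$ is a martingale. For fixed $\eta$ and any block $I$ of $\mathcal O(1/\beta)$ consecutive times, Doob's inequality gives

$$\mathbb P\Big(\max_{t\in I}|Z_{t,i}|\ge\eta\Big)\le CN^{1-p},\qquad\mathbb P\Big(\max_{t\in I}\|U_t\|\ge\eta\Big)\le CN^{-q/2}.\tag{13}$$

The processes $Z_{\cdot,i}$ are mutually independent. The second bound in (13) also holds conditionally on all samples of $\zeta$.

**Lower bound on $\tau$.** By the definition of $k_-$, Lemma 1 and compactness, there are $\eta,c>0$ such that $\langle\tilde P_t,x_t-x^\circ\rangle\le-c$ whenever

- $x_t$ is within $\eta$ of $\partial D$,
- $\|U_t\|<\eta$, and
- fewer than $k_-$ coordinates satisfy $|Z_{t,i}|\ge\eta$.

For small $h$, such a step does not increase the distance to $x^\circ$. An exit therefore requires a time at which $\|U_t\|\ge\eta$ or at least $k_-$ coordinates of $Z_t$ are large. By (13), independence and a union bound,

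$$\mathbb P(\tau\le T)\le C(1+\beta T)\big(N^{-k_-(p-1)}+N^{-q/2}\big).$$

Take $p$ close to $\alpha$ and $q$ large.

**Upper bound on $\tau$.** Let $\sigma$ attain $k_+$, and take $\eta$ and $K$ from Lemma 3 with $\mathcal K=D$. Since $\Psi_\sigma$ is bounded on $D$, there is $l$ such that $T_1=\lceil l/h\rceil$ consecutive times of type $\sigma$ force an exit.

Divide the times $t\ge2$ into blocks of length $T_0+T_1$, where $T_0=\lceil1/\beta\rceil$. Because $s$ is fixed, this length is $\mathcal O(1/\beta)$. In block $j$, let $Z'$ be the part of $Z$ produced by samples from that block. Let $E_j$ be the event that $\sigma_iZ'_{t,i}>K+1$ at all of the last $T_1$ times, for every $i$ with $\sigma_i\ne0$. The events $E_j$ are independent and have a common probability $\pi_0$.

To bound $\pi_0$, fix such an $i$ and a large constant $K'$. Select one of the $BT_0\ge N$ samples in the first $T_0$ iterations, and require that

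- this sample satisfies $\sigma_i\zeta_i>K'N$;
- the other samples in these iterations satisfy $|\zeta_i|\le K'N$;
- the contribution to $Z'_{\cdot,i}$ of all other samples in the block stays in $[-1,1]$.

The last two requirements are independent of the selected sample. They have probability $1-o(1)$, by a union bound and the argument for (13). Different selections give disjoint events, and each implies the inequality required of coordinate $i$. Independence across coordinates yields

$$\pi_0\ge N^{-k_+(\alpha-1)-o(1)}.$$

Let $E_j'$ be the event that some coordinate of $Z$ exceeds one in absolute value just before block $j$, or that, during the block, $\|U_t\|\ge\eta$ or $|Z_{t,i}|\ge\eta$ for some $i$ with $\sigma_i=0$. By (13), $\mathbb P(E_j'\mid E_j)=o(1)$ uniformly in $j$. On $E_j\setminus E_j'$, the last $T_1$ times of the block are of type $\sigma$.

For fixed $b>0$, the probability of no exit during the first $\lceil b/\pi_0\rceil$ blocks is thus at most $e^{-b}+(b+1)o(1)$. Letting $b\to\infty$ completes the proof. □

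### C.5 Proof of Corollary 1

We have

$$m\Psi_\sigma(x)=(m-|\sigma|)\phi(x)+x\sum_i\sigma_i.$$

This function is convex, and $d_\sigma$ is its descent direction. For the pseudo-Huber loss it is either strictly convex or linear with odd slope. For the absolute value, its slopes on both half-lines are odd integers. In either case it has at most one stationary point. The patterns $\pm(1,\dots,1)$ supply both directions, so Assumption 4 holds.

For $x>0$, a pattern with $k$ nonzero entries can point to the right exactly when $k>(m-k)\phi'(x)$. Hence

$$F(x,1)=1+\Big\lfloor\frac{m\phi'(x)}{1+\phi'(x)}\Big\rfloor.$$

A path from $0$ to $\partial D$ must cross every point of one half of $D$ in the outward direction. By symmetry, $W=\int_0^RF(x,1)\,dx$. The bounds on $W$ follow from $0\le\phi'\le1$ on $(0,R)$ and $\int_0^R\phi'=H$.

Now let $\phi=|\cdot|$. Corrupting at most $(m-1)/2$ coordinates leaves all slopes of the model at $z=0$ positive when $x=R$, and negative when $x=-R$. The step then points strictly inward at both ends. In particular, each corresponding $P_\sigma$ has a zero in $D$. Setting $(m+1)/2$ coordinates to $-\infty$ makes $\Psi_\sigma$ strictly decreasing. Thus $k_-=k_+=(m+1)/2$. □
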